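# Student deviations of log-concave distributions: the exponential law is least favourable

Claude

*Autonomous unpublished manuscript*

*[…] yet it appears probable that the deviation from normality must be very extreme to lead to serious error.*
— Student, *The Probable Error of a Mean*

## Abstract

We determine the worst case of Student's $t$-statistic over all log-concave distributions. There is a universal $n_0$ such that, for every sample size $n\ge n_0$ and every threshold, each tail probability of the statistic is maximised by the exponential distribution or its reflection. The same holds for every $n\ge2$ at all levels below a universal $\delta_0$. More generally, the statistic is stochastically decreasing in van Zwet's skewness order. Replacing Student's quantiles by those of an exponential sample therefore gives sharp nonasymptotic confidence bounds for the mean, with no symmetry, boundedness or prior scale. The associated bandit policy attains the worst-case Burnetas–Katehakis constant at every standardised gap. Our proof does not evaluate $n_0$ or $\delta_0$, so we complement it with a fully explicit confidence sequence that has the optimal iterated logarithm constant.

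## Outline and contributions

Saux (2024, Chapters 4 and 6) looks for nonparametric models in which confidence sets and bandit algorithms need neither a bounded support nor a known variance. That work sets Student's statistic aside as a Gaussian tool, and builds instead on a second order sub-Gaussian condition involving a known ratio $\rho$. Log-concavity is mentioned as another possible specification (Remark 4.7 there). We show that it supports an exact theory of Student's statistic itself, with no parameter to specify.

Section 1 introduces the setting. Section 2 states our main result, a comparison inequality with no error term (Theorem 2.3), and the resulting confidence bounds (Corollary 2.4). Section 3 reduces the theorem to a covariance inequality for one observation, which Section 4 establishes in the central, moderate and large deviation regimes. Sections 5 and 6 treat bandits (Theorem 5.1) and time-uniform concentration (Theorem 6.2).

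## 1 Student's statistic outside the Gaussian model

Let $\mathcal F_{\rm lc}$ be the family of distributions on $\mathbb R$ with a log-concave density. It contains the Gaussian, uniform, triangular, logistic and Laplace distributions, and the Beta, Gamma and Weibull distributions with shape parameters at least $1$. Given $n\ge2$ i.i.d. observations from $\nu\in\mathcal F_{\rm lc}$ with mean $\mu$, we define
$$\widehat\mu_n=\frac1n\sum_{i=1}^nY_i,\qquad \widehat\sigma_n^2=\frac1{n-1}\sum_{i=1}^n(Y_i-\widehat\mu_n)^2,\qquad \mathsf T_n=\frac{\sqrt n(\widehat\mu_n-\mu)}{\widehat\sigma_n}.$$
The law of $\mathsf T_n$ has no atom and does not depend on the location or scale of $\nu$.

**Comparison with prior work.** Some restriction on $\nu$ is necessary (Bahadur and Savage, 1956). The sharp finite sample results on $\mathsf T_n$ that we know of assume symmetry (Efron, 1969; Benjamini, 1983; Pinelis, 1994) or Gaussian scale mixtures (Bakirov and Székely, 2006). For skewed distributions, the available descriptions are asymptotic in the threshold (Hotelling, 1961) or in the sample size (Hall, 1987; Shao, 1997; Jing et al., 2004). Their remainders prevent them from ordering two nearby distributions at a given $n$. To our knowledge, no exact least favourable distribution was known for $\mathcal F_{\rm lc}$.

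Efficient nonasymptotic confidence sets take as an input a support (Waudby-Smith and Ramdas, 2024) or a scale (Wang and Ramdas, 2023; Ramdas and Martinez-Taboada, 2026). Scale-free logarithmic regret is known for Gaussian bandits (Cowan et al., 2017) and under a kurtosis bound (Lattimore, 2017). Over all light tailed distributions it is impossible (Ashutosh et al., 2021); see Gupta et al. (2026) for recent policies in that setting.

**Standard facts.** We write $c,C$ for positive constants that may change from line to line. They never depend on the distribution. A density is *standardised* if it has mean $0$ and variance $1$. We use the following properties (Lovász and Vempala, 2007; Saumard and Wellner, 2014).

- **(F1)** Standardised log-concave densities form a compact subset of $\mathbb L^1$. They satisfy $f(y)\le Ce^{-c|y|}$ everywhere and $f\ge c_0$ on $[-c_0,c_0]$, for a universal $c_0\in(0,1)$.
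- **(F2)** Marginals and convolutions of log-concave functions are log-concave (Prékopa's theorem).
- **(F3)** If $f$ is log-concave and $\beta\ge0$, then so is the tilted density $f_{\alpha,\beta}(y)=f(y)e^{\alpha y-\beta y^2}/M(\alpha,\beta)$. Its variance is at most $1/(2\beta)$. As $\alpha$ varies, its mean increases through the whole interior of the support.

## 2 Skewness order and Student deviations

**Definition 2.1** (Skewness order; van Zwet, 1964). *We write $\nu_0\preccurlyeq\nu_1$ if $\nu_1$ is the image of $\nu_0$ under an increasing convex map.*

We denote by $\mathcal E^+$ the standard exponential distribution and by $\mathcal E^-$ its reflection.

**Lemma 2.2** (Extreme elements). *Every $\nu\in\mathcal F_{\rm lc}$ satisfies $\mathcal E^-\preccurlyeq\nu\preccurlyeq\mathcal E^+$.*

*Proof of Lemma 2.2.* For a density $f$ with c.d.f. $F$, let $J=f\circ F^{-1}$. Up to translation, log-concave densities correspond exactly to positive concave functions $J$ on $(0,1)$ (Bobkov, 1996, Proposition A.1). The map $F_1^{-1}\circ F_0$ has derivative $(J_0/J_1)\circ F_0$, so $\nu_0\preccurlyeq\nu_1$ if and only if $J_0/J_1$ is nondecreasing. For $\mathcal E^-$ and $\mathcal E^+$, the function $J$ equals $u$ and $1-u$ respectively. By concavity, both $u/J(u)$ and $J(u)/(1-u)$ are nondecreasing. ■

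**Theorem 2.3** (Comparison of Student deviations). *There exists a universal integer $n_0$ with the following property. If $\nu_0,\nu_1\in\mathcal F_{\rm lc}$ and $\nu_0\preccurlyeq\nu_1$, then*
$$\mathbb P_{\nu_1}(\mathsf T_n\ge x)\le\mathbb P_{\nu_0}(\mathsf T_n\ge x)\tag{2.1}$$
*in each of the following cases:*

*(i) $n\ge n_0$ and $x\in\mathbb R$;*

*(ii) $n\ge2$ and $|x|\ge n-1$;*

*(iii) $n\ge2$ and $x=0$.*

*In these cases, every $\nu\in\mathcal F_{\rm lc}$ therefore satisfies*
$$\mathbb P_{\mathcal E^+}(\mathsf T_n\ge x)\le\mathbb P_\nu(\mathsf T_n\ge x)\le\mathbb P_{\mathcal E^-}(\mathsf T_n\ge x).$$

Let $q_n(\delta)$ be the smallest $q$ such that $\mathbb P_{\mathcal E^+}(\mathsf T_n\le-q)\le\delta$. It depends only on $n$ and $\delta$, and can be tabulated by simulation.

**Corollary 2.4** (Sharp log-concave confidence bounds). *There exists a universal $\delta_0>0$ such that, if $n\ge n_0$ or $\delta\le\delta_0$, then*
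$$\max_{\nu\in\mathcal F_{\rm lc}}\mathbb P_\nu\left(\mu>\widehat\mu_n+\frac{q_n(\delta)\widehat\sigma_n}{\sqrt n}\right)=\max_{\nu\in\mathcal F_{\rm lc}}\mathbb P_\nu\left(\mu<\widehat\mu_n-\frac{q_n(\delta)\widehat\sigma_n}{\sqrt n}\right)=\delta.$$
*In particular, $[\widehat\mu_n\pm q_n(\delta/2)\widehat\sigma_n/\sqrt n]$ is a **confidence set** at level $\delta$ for $\mu$.*

*Proof of Corollary 2.4.* Take $\delta_0=\frac12\min_{2\le n\le n_0}\mathbb P_{\mathcal E^+}(\mathsf T_n\le1-n)>0$. If $n<n_0$ and $\delta\le\delta_0$, then $q_n(\delta)\ge n-1$. Hence case (i) or (ii) applies, and the maxima are attained at $\mathcal E^+$ and $\mathcal E^-$. ■

**Cost of dropping the Gaussian assumption.** Let $z_\delta$ be the upper Gaussian quantile. The Edgeworth expansion of Hall (1987) gives $q_n(\delta)=z_\delta+(2z_\delta^2+1)/(3\sqrt n)+\mathcal O(1/n)$. The width of our confidence set is thus asymptotically equivalent to that of Student's.

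**Remark 2.5** (Role of log-concavity). *Case (iii) extends Grünbaum's inequality to i.i.d. sums: $\mathbb P_\nu(\widehat\mu_n\ge\mu)\ge\mathbb P(\mathrm{Gamma}(n,1)\ge n)$. The skewness order alone does not imply (2.1). Indeed, the uniform law on $\{0,1,3\}$ is a convex image of that on $\{0,2,3\}$, yet $\mathbb P(\widehat\mu_2\ge\mu)$ equals $5/9$ for the former and $4/9$ for the latter.*

## 3 Reduction to a covariance inequality

Reflection reverses both the skewness order and the sign of $\mathsf T_n$. We may therefore assume that $x\ge0$ and that all distributions are centred. Put
$$N=n-1,\qquad\tau=\frac{x}{\sqrt N},\qquad a=\frac{\tau\sqrt n}{\sqrt{1+\tau^2}},\qquad S_n=\sum_{i=1}^nY_i,\qquad Q_n=\sum_{i=1}^nY_i^2.$$
The event $\{\mathsf T_n\ge x\}$ says that the sample lies in the convex cone
$$\mathcal C=\big\{S_n\ge a\sqrt{Q_n}\big\}=\Big\{\widehat\mu_n\ge\tau\sqrt{Q_n/n-\widehat\mu_n^2}\Big\}.$$
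For a log-concave density $f$ and $Y\sim f$, we define
$$h(y)=\mathbb P\big((y,Y_2,\dots,Y_n)\in\mathcal C\big),\qquad\kappa=\mathbb E[h'(Y)].$$

**Lemma 3.1** (First variation). *Assume that $h$ is Lipschitz. Let $\theta_\varepsilon\colon\mathbb R\to\mathbb R$ be $C^1$ maps such that $|\theta_\varepsilon(0)|+\|\theta_\varepsilon'-1\|_\infty=\mathcal O(|\varepsilon|)$ and $(\theta_\varepsilon(Y)-Y)/\varepsilon\to g(Y)$ almost surely. Then*
$$\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\mathbb P\big((\theta_\varepsilon(Y_i))_{i=1}^n\in\mathcal C\big)=n\,\mathbb E[g(Y)h'(Y)].$$
*In particular, $\mathbb E[Yh'(Y)]=0$.*

*Proof of Lemma 3.1.* Let $f_\varepsilon$ be the density of $\theta_\varepsilon(Y)$. Since $f$ is unimodal with exponential tails, $\int(1+|y|)\,|\mathrm df(y)|$ is finite. Hence $\|f_\varepsilon-f\|_1=\|f-(f\circ\theta_\varepsilon)\theta_\varepsilon'\|_1=\mathcal O(|\varepsilon|)$. Expanding the product $f_\varepsilon^{\otimes n}$, the increment of the probability is
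$$n\int h\,(f_\varepsilon-f)+\mathcal O(\varepsilon^2)=n\,\mathbb E[h(\theta_\varepsilon(Y))-h(Y)]+\mathcal O(\varepsilon^2).$$
The formula follows by dominated convergence. For the last claim, take $\theta_\varepsilon(y)=(1+\varepsilon)y$, which preserves $\mathcal C$. ■

**Lemma 3.2** (Cut criterion; Karlin and Novikoff, 1963). *Let $k$ satisfy $\mathbb E[k(Y)]=\mathbb E[Yk(Y)]=0$. If $k\ge0$ on an interval and $k\le0$ outside it, then $\mathbb E[g(Y)k(Y)]\le0$ for every convex Lipschitz $g$.*

*Proof of Lemma 3.2.* Subtract from $g$ its chord over the interval. The result has the opposite sign to $k$. If the interval is unbounded or degenerate, the two constraints force $k(Y)=0$ almost surely. ■

The next proposition is the core of the argument. It is proved in Section 4.

**Proposition 3.3** (Covariance inequality). *There exists a universal $n_0$ such that, for all $n\ge n_0$, all $0\le x<n-1$ and every centred log-concave $f$, the function $h$ is Lipschitz and*
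$$\mathbb E[g(Y)h'(Y)]\le\kappa\,\mathbb E[g(Y)]\quad\text{for every convex Lipschitz }g.\tag{3.1}$$

*Proof of Theorem 2.3.* We treat the far tail pathwise, and the other thresholds by interpolation.

**Far tail.** Let $x\ge n-1$, that is $a\ge\sqrt N$. By the Cauchy–Schwarz inequality, $\mathcal C$ then lies in the nonnegative orthant, a fact also used by Hotelling (1961) and Benjamini (1983). Let $Y_i\sim\nu_0$ and $Y_i'=\theta(Y_i)\sim\nu_1$, with $\theta$ increasing and convex. Jensen's inequality gives $\theta(0)\le0$.

Suppose that $(Y_i')\in\mathcal C$. Then almost surely all $Y_i$ are positive, and $r_i=Y_i'/Y_i$ is nonnegative and nondecreasing in $Y_i$. With weights $w_i=Y_i/S_n$, Chebyshev's association inequality and Jensen's inequality yield
$$\sum_iY_i'^2=S_n\sum_iw_iY_ir_i^2\ge Q_n\Big(\sum_iw_ir_i\Big)^2=\frac{Q_n}{S_n^2}\Big(\sum_iY_i'\Big)^2.$$
Hence $(Y_i)\in\mathcal C$, which proves (ii).

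**Zero threshold.** If $x=0$, then $h'(y)=f^{*N}(-y)$ is bounded and log-concave. Lemma 3.2 applied to $k=h'-\kappa$ gives (3.1) for every $n\ge2$.

**Interpolation.** It remains to deduce (2.1) from (3.1). For $s\in[0,1]$, the function $J_s=(1-s)J_0+sJ_1$ is positive and concave. It defines a centred distribution $\nu_s\in\mathcal F_{\rm lc}$ with $(F_s^{-1})'=1/J_s$. For $s\in(0,1)$,
$$\partial_s\log(F_s^{-1})'=\frac{J_0/J_1-1}{(1-s)J_0/J_1+s}$$
is a bounded nondecreasing function on $(0,1)$. Thus $\partial_sF_s^{-1}=g_s\circ F_s^{-1}$, where $g_s$ is convex, Lipschitz and centred under $\nu_s$.

We apply Lemma 3.1 to $\theta_\varepsilon=F_{s+\varepsilon}^{-1}\circ F_s$, extended affinely outside the support. By (3.1), the map $s\mapsto\mathbb P_{\nu_s}(\mathcal C)$ has a nonpositive derivative on $(0,1)$. It is continuous on $[0,1]$, because $F_s^{-1}(u)$ is continuous in $s$ and $\partial\mathcal C$ is a null set. This proves (2.1). ■

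## 4 Proof of the covariance inequality

By scaling, we assume that $f$ is standardised. Let $p_N$ be the density of $(S_N,Q_N)$.

### Technical detour: a uniform local limit theorem

**Lemma 4.1.** *Let $\Sigma$ be the covariance matrix of $(Y,Y^2)$ and $\varphi_\Sigma$ the density of $\mathcal N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[c,C]$. For each $k$, there are universal $N_k,C_k$ such that, for $N\ge N_k$, the vector $N^{-1/2}(S_N,Q_N-N)$ has a $C^k$ density $\psi_N$ with*
$$|\partial^j(\psi_N-\varphi_\Sigma)(z)|\le C_kN^{-1/2}(1+|z|)^{-k},\qquad z\in\mathbb R^2,\ |j|\le k.$$

*Proof of Lemma 4.1.* Let $\chi$ be the characteristic function of $(Y,Y^2-1)$. By (F1), all moments are uniformly bounded and $\Sigma$ is uniformly nondegenerate.

For $|t|\ge1$, (F1) shows that $\{|t_1+2t_2Y|\le|t|^{1/2}\}$ has probability at most $C|t|^{-1/2}$. On the complement, the phase $t_1y+t_2y^2$ has a monotone derivative of modulus at least $|t|^{1/2}$. As $f$ has bounded variation, an integration by parts gives $|\chi(t)|\le C|t|^{-1/2}$. Compactness then yields $\sup_{|t|\ge\epsilon}|\chi(t)|\le1-c(\epsilon)$.

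We conclude by the usual Fourier argument (Bhattacharya and Rao, 1976, Sections 9 and 19). On $|t|\le\epsilon\sqrt N$, a Taylor expansion of $\log\chi$ bounds the derivatives of order at most $k$ of $\chi(t/\sqrt N)^N-e^{-t^\top\Sigma t/2}$ by $CN^{-1/2}(1+|t|)^Ce^{-c|t|^2}$. Elsewhere, the derivatives of $\chi(t/\sqrt N)^N$ are at most $N^C|\chi(t/\sqrt N)|^{N-k}$, whose integral against $|t|^k$ is exponentially small. Fourier inversion gives the result. ■

For large $n$, it follows that $h$ has the bounded derivative
$$h'(y)=\int_0^\infty\Big(1-\frac{ay}{\sqrt{v+y^2}}\Big)\,p_N\big(a\sqrt{v+y^2}-y,\,v\big)\,\mathrm dv.\tag{4.1}$$
If Proposition 3.3 were false, (3.1) would fail along a sequence $(n,x_n,f_n)$ with $n\to\infty$. After extracting a subsequence, either $a$ is bounded, or $a\to\infty$ and $\tau\to0$, or $\tau\ge\tau_0>0$. We show that (3.1) holds for large $n$ in each case, omitting the sequence index.

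In the first two cases, we find $A_n>0$, $\ell_n\to\infty$ and $w_0>0$ such that the functions $\rho_n(w)=h'(\ell_nw)/A_n$ satisfy the following condition.

**(P)** *They are uniformly bounded and equicontinuous at $0$, with $\rho_n(0)\to1$. They are eventually concave on $[-w_0,w_0]$, and $\limsup_n\sup_{|w|\ge w_0}\rho_n(w)<1$.*

Under (P), we have $\kappa/A_n=\mathbb E[\rho_n(Y/\ell_n)]\to1$. The set $\{h'\ge\kappa\}$ is then an interval for large $n$, and Lemma 3.2 gives (3.1). Both cases involve the profile
$$\rho(w)=(1-w)e^{w-w^2/2},$$
which has a unique global maximum $\rho(0)=1$, with $\rho''(0)=-2$, and vanishes at infinity.

### Central regime: $a$ bounded

With $V=1+z/\sqrt N$, formula (4.1) reads
$$\sqrt N\,h'(\sqrt Nw)=\int_{V>0}\Big(1-\frac{aw}{\sqrt{V+w^2}}\Big)\psi_N\big(a\sqrt{V+w^2}-w,\,z\big)\,\mathrm dz.$$
By Lemma 4.1, the integrand and its first two derivatives in $w$ are bounded by $C(1+|z|)^{-2}$. Indeed, differentiation creates at worst a factor $1/V$. This factor is compensated by the mean value theorem, since $\psi_N$ and its derivatives vanish at $V=0$.

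Moreover, $|\sqrt{V+w^2}-\sqrt{1+w^2}|\le|V-1|$. Let $\varphi$ be the standard Gaussian density. By dominated convergence, uniformly on $\mathbb R$ and in $C^2([-1,1])$,
$$\frac{\sqrt N\,h'(\sqrt Nw)}{\varphi(a)}=(1-k)\frac{\varphi(a\sqrt{1+w^2}-w)}{\varphi(a)}+o(1)=\rho(k)\,e^{-w^2(1-k)^2/2}+o(1),\qquad k=\frac{aw}{\sqrt{1+w^2}}.$$
At $w=0$, the main term equals $1$ and has second derivative $-(1+2a^2)$. On $\{|w|\ge w_0\}$, it is at most the larger of $\sup_{|k|\ge1/2}\rho(k)$ and $e^{-w_0^2/8}$. Hence (P) holds for small $w_0$.

### Moderate deviations: $a\to\infty$ and $\tau\to0$

**Choice of tilt.** We use the quadratic tilts of Shao (1997) and Jing et al. (2004). They preserve log-concavity, so Lemma 4.1 applies to them after standardisation.

Let $\eta=a/\sqrt N\to0$. For $0\le\alpha\le2\eta$ and $0\le\beta\le3\eta^2$, the density $f_{\alpha,\beta}$ has bounded moments, the first two being $m_1=\alpha+\mathcal O(\eta^2)$ and $m_2=1+\mathcal O(\eta)$. The map defined by $\alpha'=\alpha+\eta\sqrt{m_2}-m_1$ and $\beta'=\alpha'\eta/(2\sqrt{m_2})$ therefore sends $[\eta/2,2\eta]\times[\eta^2/4,\eta^2]$ into itself.

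Let $(\alpha,\beta)$ be a fixed point, given by Brouwer's theorem, and let $r_0=\sqrt{Nm_2}$. Then $\alpha\sim\eta$ and $\alpha a=2\beta r_0$. Under $f_{\alpha,\beta}$, the vector $(S_N,Q_N)$ has mean $(ar_0,r_0^2)$. We denote its density by $p_N^{\alpha,\beta}$.

In (4.1), substitute $v=r^2$, $r=r_0+z$ and $y=w/\alpha$. Put
$$R=\alpha r,\qquad D(w)=a\big(\sqrt{R^2+w^2}-R\big)-w,\qquad B(d,z)=Ne^{\beta z^2}p_N^{\alpha,\beta}(ar+d/\alpha,\,r^2).$$
Up to a positive factor independent of $w$, we obtain
$$h'(w/\alpha)\propto\int_{-r_0}^\infty-D'(w)e^{-D(w)}B(D(w),z)\,\frac r{r_0}\,\mathrm dz.\tag{4.2}$$

**Control of $B$.** For a given $z$, replace $\beta$ by $\beta-\gamma\in[0,3\beta]$, where $\gamma=\beta\min(2z/r_0,1)$. Then $B(d,z)=Ne^{\Xi}p_N^{\alpha,\beta-\gamma}(ar+d/\alpha,r^2)$, and a Taylor expansion of $\log M$ gives
$$\Xi\le\beta z^2-\gamma(r^2-r_0^2)+CN\gamma^2.$$
For $z\le r_0/2$, this is at most $-\beta z^2+C\beta^2z^2\le0$. For $z>r_0/2$, it is at most $-2\beta r_0z+CN\beta^2\le-\beta r_0z$.

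The new tilt moves the mean of $Q_N$ by at most $CN|\gamma|=o(r_0|z|)$, whereas $|r^2-r_0^2|\ge r_0|z|$. For any $k$, Lemma 4.1 thus gives, uniformly in $d$,
$$|\partial_d^jB(d,z)|\le C_k\,a^{-j}(1+|z|)^{-k}\exp\big(-\beta r_0z\,\mathbb 1_{z>r_0/2}\big),\qquad j\le2.\tag{4.3}$$
As in the central regime, we gain a further factor $r^2$ when $r\le1$. For bounded $(d,z)$, the lemma also gives $B(d,z)=\varphi_\Sigma(0,2z)+o(1)$.

**Control of $D$.** We have $R/a=(1+o(1))r/r_0$. For fixed $z$, the function $D$ therefore converges to $w^2/2-w$ in $C^3$ on compact sets. Globally,
$$D\ge-R/a,\qquad|D'|\le1+a,\qquad|D''|\le a/R,\qquad|D'''|\le3a/R^2.$$
Write $\xi=D'(w)+1=aw/\sqrt{R^2+w^2}$. Then $D(w)\ge w(\xi/2-1)$ and $|w|\ge|\xi|R/a$. Hence $D\ge\xi^2R/(4a)$ whenever $|\xi|\ge4$.

Two consequences follow. First, $\sup_w|D'|e^{-D}\le Ce^{2r/r_0}$ for $r\ge r_0/2$. Second, for fixed $z$, the quantity $|D'|e^{-D}$ is uniformly small when both $|w|$ and $n$ are large.

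**Passing to the limit.** Since $\beta r_0^2\to\infty$, the factor $e^{2r/r_0}$ is absorbed by the exponential in (4.3). For $r\le r_0/2$, the bounds above lose only powers of $n$ and at most a factor $r^{-2}$. These are absorbed because $|z|\ge r_0/2$, and by the factor $r^2$.

Dominated convergence therefore applies to (4.2). After division by $\int\varphi_\Sigma(0,2z)\,\mathrm dz$, its right-hand side converges to $\rho(w)$, uniformly on $\mathbb R$ and in $C^2([-1,1])$. This proves (P).

### Large deviations: $\tau_0\le\tau\le\sqrt n$

Constants may now depend on $\tau_0$. We slice $\partial\mathcal C$ according to the empirical mean $m$. Each relevant slice will satisfy (3.1) with a margin, and the other slices will be negligible. Put
$$v_m=nm^2(1+\tau^{-2}),\qquad u=\frac{\tau(y-m)}m,\qquad y_m=m(1+\tau^{-2}).$$
The weight $1-\tau u$ is positive exactly when $y<y_m$. Substituting $v=v_m-y^2$ in (4.1) gives
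$$h'(y)=\frac{2n}{\tau^2}\int_0^\infty(1-\tau u)\,p_N(nm-y,\,v_m-y^2)\,m\,\mathrm dm.\tag{4.4}$$
Given $(S_n,Q_n)=(nm,v_m)$, exchangeability shows that $u(Y_1)$ has mean $0$ and variance $1$. Hence
$$r_m(y)=(1-\tau u)\frac{p_N(nm-y,v_m-y^2)}{p_n(nm,v_m)}\quad\text{satisfies}\quad\mathbb E[r_m(Y)]=1,\quad\mathbb E[Yr_m(Y)]=0,\tag{4.5}$$
whenever the denominator is positive.

Define the hinges $g_b(y)=(b-y)_+$ for $b\le0$ and $g_b(y)=(y-b)_+$ for $b>0$, and let $G_b=\mathbb E[g_b(Y)]$. A convex Lipschitz function is an affine function plus a positive mixture of hinges. It thus suffices to prove (3.1) for $g=g_b$.

**Step 1: choice of a cutoff.** Let $f_{\alpha_m,0}$ be the linear tilt with mean $m$. Denote its standard deviation by $\sigma_m$ and its Kullback–Leibler divergence from $f$ by $K_m$. As the Legendre transform of $\log M(\cdot,0)$, the function $K_m$ satisfies $K_m\ge cm-C$ and diverges at the right end of the support.

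Let $m_\star$ be the smallest $m>0$ such that
$$\sigma_m=m/\tau\qquad\text{or}\qquad K_m=1+\log\big((1+\tau)/c_0^2\big).\tag{4.6}$$
Write $f_\star,\alpha_\star,\sigma_\star,K_\star$ for the corresponding quantities. Then
$$c\le m_\star\le C\log(2+\tau),\qquad\alpha_\star\ge c,\qquad\sigma_\star\ge m_\star/\tau,\qquad\alpha_\star\sigma_\star\le C\log(2+\tau).\tag{4.7}$$
The lower bounds on $m_\star$ and $\alpha_\star$ hold because small tilts satisfy neither equality in (4.6). The last bound follows from (F1) and the identity $e^{K_\star}=\mathbb E_\star[e^{-\alpha_\star(Y-m_\star)}]\ge ce^{c\alpha_\star\sigma_\star}$.

**Step 2: lower bound on $\kappa$.** We claim that
$$\mathbb P(\mathcal C)\ge\tfrac14e^{-n(K_\star-c)}.\tag{4.8}$$
A sample contained in $[c_0\tau/(1+\tau),c_0]$ lies in $\mathcal C$, and this event has probability at least $(c_0^2/(1+\tau))^n$. This proves (4.8) if the second equality in (4.6) holds.

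Otherwise $m_\star=\tau\sigma_\star$, and $U=(Y-m_\star)/\sigma_\star$ is standardised under $f_\star$. Tilting by $e^{-\alpha_\star\sigma_\star U}$ moves its mean to $-\tau$, so $\alpha_\star\sigma_\star\ge c$. For small $\epsilon>0$, the event
$$\mathcal A=\Big\{\frac1n\sum_iU_i\in[-2\epsilon,-\epsilon],\quad\frac1n\sum_iU_i^2\le1-\frac{4\epsilon}{\tau_0}\Big\}$$
is contained in $\mathcal C$.

Add to the density of $U$ under $f_\star$ the multiple $\epsilon k$ of a fixed bounded function $k$, supported in $[-c_0,c_0]$, whose moments of order $0,1,2$ are $0,-3/2,-5/\tau_0$. The new law is at divergence at most $C\epsilon^2$. For large $n$, it gives $\mathcal A$ probability at least $1/2$. The data processing inequality yields $\mathbb P_\star(\mathcal A)\ge\frac14e^{-Cn\epsilon^2}$. Therefore
$$\mathbb P(\mathcal C)\ge e^{-nK_\star+n\alpha_\star\sigma_\star\epsilon}\,\mathbb P_\star(\mathcal A)\ge\tfrac14e^{-nK_\star+n(c\epsilon-C\epsilon^2)},$$
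and (4.8) follows by fixing $\epsilon$ small enough.

By (F2), the function $\Pi(s)=\mathbb P((Y_i+s)_{i=1}^n\in\mathcal C)$ is log-concave, and $\Pi'(0)=n\kappa$ by Lemma 3.1. For large $n$, the inequalities of Chebyshev and Markov give $\Pi(0)\le1/4$ and $\Pi(2\tau+1)\ge1/2$. Hence
$$\kappa\ge\frac{\Pi(0)\log2}{n(2\tau+1)}\ge n^{-C}e^{-n(K_\star-c)}.\tag{4.9}$$

**Step 3: the slices $m\ge m_\star$ are negligible.** We only need an upper bound, so we may assume that $y<y_m$. Then
$$nm-y-Nm_\star\ge(N-\tau^{-2})(m-m_\star)-m_\star/\tau^2,$$
and $\alpha_\star m_\star/\tau^2\le C$ by (4.7). Tilting to $f_\star$ and applying Lemma 4.1, we obtain
$$p_N(nm-y,v_m-y^2)\le C\sigma_\star^{-3}e^{-NK_\star}e^{-\alpha_\star N(m-m_\star)/2}.$$
This density vanishes unless $u^2\le n$, in which case $1-\tau u\le2n$. By (4.7) and (4.9), these slices contribute to (4.4) at most $n^Ce^{-nK_\star}\le e^{-cn}\kappa$, uniformly in $y$.

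**Step 4: a log-concave majorant for $m<m_\star$.** Here $\sigma_m>m/\tau$. By (F3) and the intermediate value theorem, there exist $\beta>0$ and $\alpha$ such that $f_{\alpha,\beta}$ has mean $m$ and standard deviation $m/\tau$. Under this tilt, $u(Y)$ is standardised and log-concave. Let $\psi_N$ and $\psi_n$ be its densities from Lemma 4.1.

Tilting does not change the conditional law given $(S_n,Q_n)$, so
$$r_m(y)=(1-\tau u)\frac{e^{\alpha y-\beta y^2}}{M(\alpha,\beta)}\,\zeta(u),\qquad\zeta(u)=\frac{n\,\psi_N\big(N^{-1/2}(-u,1-u^2)\big)}{N\psi_n(0)}.$$
Lemma 4.1 shows that $|\nabla\psi_N(0)|\le CN^{-1/2}$ and that $\nabla^2\psi_N$ is bounded. It also gives
$$\psi_N(z)-\psi_N(0)\le-c(|z|\wedge1)^2+CN^{-1/2}(|z|\wedge1)\le C/N.$$
With $\bar\zeta=\sup\zeta$, we deduce that $0\le\bar\zeta-\zeta(u)\le C(1+u^4)/n$.

Define $\bar r$ by replacing $\zeta(u)$ with $\bar\zeta$ in $r_m$ on $\{y<y_m\}$, leaving $r_m$ unchanged elsewhere. Then $\bar r\ge r_m$ everywhere, $\bar r\le0$ on $[y_m,\infty)$, and
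$$(\log\bar r)''(y)\le-(y_m-y)^{-2}\quad\text{for }y<y_m.\tag{4.10}$$
Moreover, (4.5) and the bound on $\bar\zeta-\zeta$ give
$$|\mathbb E[\bar r(Y)]-1|+|\mathbb E[Y\bar r(Y)]|\le\frac{C(1+\tau)(1+m)}n\le\frac{C\log n}{\sqrt n}.\tag{4.11}$$

**Step 5: a margin for all hinges.** By (F1), there is a universal $c_1\le c_0$ such that $G_b\ge2c_1$ for $|b|\le c_1$. Let $\epsilon=c_2/\log^2n$, where $c_2$ is a small constant.

By combining two smooth bumps on either side of $0$, we find $\omega\ge0$ supported in $[-c_1,c_1]$ such that
$$\|\omega\|_{C^2}\le C,\qquad\mathbb E[\omega(Y)]=1,\qquad\mathbb E[Y\omega(Y)]=\frac{\mathbb E[Y\bar r(Y)]}{2\epsilon}.$$
This is possible because the last quantity tends to $0$ by (4.11). On the support of $\omega$, we have $g_b\le c_1$, and $g_b=0$ if $|b|>c_1$. Hence $\mathbb E[g_b\omega]\le G_b/2$ for every $b$.

Let $\varpi=\mathbb E[\bar r]-2\epsilon+2\epsilon\omega$. The function $\bar r-\varpi$ satisfies both constraints of Lemma 3.2. Furthermore, $|(\log\varpi)''|\le C\epsilon\mathbb 1_{[-c_1,c_1]}$ and $y_m\le C\log n$. For $c_2$ small enough, (4.10) shows that $\log(\bar r/\varpi)$ is concave on $(-\infty,y_m)$. Thus $\{\bar r\ge\varpi\}$ is an interval, and
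$$\mathbb E[g_br_m]\le\mathbb E[g_b\bar r]\le\mathbb E[g_b\varpi]\le(\mathbb E[\bar r]-\epsilon)G_b\le(1-\epsilon/2)G_b.$$

**Conclusion of the proof.** By (4.4) and (4.5), the slices carry the nonnegative weights $2n\tau^{-2}p_n(nm,v_m)\,m\,\mathrm dm$, whose total is $\kappa$. Steps 3 and 5 give, for large $n$,
$$\mathbb E[g_bh']\le(1-\epsilon/2+e^{-cn})\,\kappa G_b\le\kappa G_b.$$
This settles the third regime and proves Proposition 3.3. ■

## 5 Application to bandits

Consider $K$ arms with distributions in $\mathcal F_{\rm lc}$, standard deviations $\sigma_k$ and gaps $\Delta_k=\mu^\star-\mu_k$. Let $N_T^k$ be the number of pulls to arm $k$ up to time $T$.

The policy **LC-UCB** first pulls each arm twice. At time $t$, it then pulls an arm with the highest index, where an arm with $n$ observations has index
$$\widehat\mu_n+\frac{q_n(\delta_{t,n})\,\widehat\sigma_n}{\sqrt n},\qquad\delta_{t,n}=\frac1{n^2\,t\log^2t}.$$
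It has no parameter and is invariant under increasing affine transformations of the rewards.

Writing $\mu(P)$ and $\sigma(P)$ for the mean and standard deviation of a law $P$ on $\mathbb R_+$, we define
$$I(\varepsilon)=\min\big\{\mathrm{KL}(P\,\|\,\mathcal E^+):\ \mu(P)+\varepsilon\sigma(P)\le1\big\},\qquad\varepsilon>0.$$

**Theorem 5.1** (Worst-case optimality of LC-UCB at every standardised gap). *For every log-concave bandit and every suboptimal arm $k$, LC-UCB satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_T^k]}{\log T}\le\frac1{I(\Delta_k/\sigma_k)}.$$
*Conversely, for any prescribed $\Delta_k,\sigma_k>0$, there is a log-concave law for arm $k$ under which every policy that is consistent on log-concave bandits satisfies $\liminf\mathbb E[N_T^k]/\log T\ge1/I(\Delta_k/\sigma_k)$.*

*Proof of Theorem 5.1.* The constraint defining $I$ bounds the second moment. Under such a bound, $\mu$ is weakly continuous, while $\sigma$ and $\mathrm{KL}$ are lower semicontinuous. The constraint set is therefore compact, the minimum is attained, and $I$ is positive and left-continuous. Sanov's theorem gives
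$$\limsup_{n\to\infty}\frac1n\log\mathbb P_{\mathcal E^+}(\mathsf T_n\le-\varepsilon\sqrt n)\le-I(\varepsilon).\tag{5.1}$$

**Upper bound.** By Corollary 2.4 and a union bound over $n$, the index of an optimal arm is below $\mu^\star$ at time $t$ with probability at most $1/(t\log^2t)$, for $t$ large enough. These rounds contribute $\mathcal O(1)$ expected pulls. In any other round, arm $k$ can be pulled only if its index is at least $\mu^\star$.

Fix $\varepsilon<\Delta_k/\sigma_k$ and $0<I'<I(\varepsilon)$. For large $T$ and all $n\ge(\log T)/I'$, (5.1) gives $q_n(\delta_{T,n})\le\varepsilon\sqrt n$. Hence
$$\mathbb E[N_T^k]\le\frac{\log T}{I'}+\sum_{n\ge2}\mathbb P_{\nu_k}(\widehat\mu_n+\varepsilon\widehat\sigma_n\ge\mu^\star)+\mathcal O(1).$$
The series converges, by fourth moment bounds on $S_n$ and $Q_n$. We let $I'\uparrow I(\varepsilon)$ and then $\varepsilon\uparrow\Delta_k/\sigma_k$.

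**Lower bound.** Let $P^\star$ attain $I(\varepsilon)$ for $\varepsilon=\Delta_k/\sigma_k$. With $Z=1-Y$ and $\eta=\varepsilon/\sqrt{1+\varepsilon^2}$, the constraint reads $\mathbb E_P[Z]\ge\eta\,\mathbb E_P[Z^2]^{1/2}$. Put $r^2=\mathbb E_{P^\star}[Z^2]$. The half-space
$$\Big\{P:\ \mathbb E_P\big[Z-\tfrac\eta2(Z^2/r+r)\big]\ge0\Big\}$$
contains $P^\star$ and is contained in the constraint set. By the Gibbs variational principle, $P^\star$ is the tilt of $\mathcal E^+$ by a positive multiple of this concave quadratic, and the constraint is an equality.

Thus $P^\star$ is a truncated Gaussian. It is log-concave and satisfies $\mu(P^\star)+\varepsilon\sigma(P^\star)=1$. Take $\nu_k=P^\star$ and $\mu^\star=1$. Exponential distributions with mean decreasing to $1$ are confusing alternatives for arm $k$, and the divergence of $P^\star$ from them tends to $I(\varepsilon)$. The lower bound of Burnetas and Katehakis (1996) and a rescaling conclude the proof. ■

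**Remark 5.2** (Comparison with Gaussian bandits). *The Gaussian entropy bound and the choice of an exponential $P$ with mean $1/(1+\varepsilon)$ give*
$$\log\varepsilon-\tfrac12\log(2\pi e)\le I(\varepsilon)\le\log(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}.$$
*As $\varepsilon\to0$, the Donsker–Varadhan inequality for $\lambda Z-\lambda^2Z^2/2$, with $\lambda=\eta/r$, gives $I(\varepsilon)\ge\varepsilon^2/2-\mathcal O(\varepsilon^3)$. At both ends, $I(\varepsilon)$ is therefore equivalent to $\frac12\log(1+\varepsilon^2)$, the optimal rate for Gaussian arms with unknown variances.*

## 6 Explicit time-uniform concentration

We finally give a guarantee that involves no unspecified constant. The capital process of Waudby-Smith and Ramdas (2024) multiplies factors $1+\lambda(Y-\mu)$, and needs a bounded support to remain nonnegative. Under log-concavity, a fixed correction is enough:
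$$\phi(z)=(1+z)_+-z\exp\Big(-\frac1{(e-1)z}\Big)\mathbb 1_{z>0}.$$
This function is nonnegative and nondecreasing, and agrees with $1+z$ to all orders at $0$.

**Lemma 6.1** (Betting on log-concave variables). *If $Z$ is centred and log-concave, then $\mathbb E[\phi(Z)]\le1$.*

*Proof of Lemma 6.1.* Let $p=\mathbb P(Z>0)$ and $A=\mathbb E[Z_+]=\mathbb E[Z_-]$. On $(0,\infty)$, the function $\phi-1$ is the perspective of the concave function $s\mapsto1-e^{-s/(e-1)}$, so it is concave. By Jensen's inequality,
$$\mathbb E[(\phi(Z)-1)\mathbb 1_{Z>0}]\le p\,\big(\phi(A/p)-1\big)=A-Ae^{-p/((e-1)A)}.$$
The function $L(s)=\mathbb E[(s-Z)_+]$ is log-concave by (F2), with $L(0)=A$ and $L'(0)=1-p$. Hence
$$\mathbb E[(\phi(Z)-1)\mathbb 1_{Z\le0}]=-A+L(-1)\le-A+Ae^{-(1-p)/A}.$$
The inequality $p\le1-1/e$ of Grünbaum (1960) is equivalent to $1-p\ge p/(e-1)$. The sum of the two bounds is therefore nonpositive. ■

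Following the method of mixtures of Robbins and Siegmund (1970), we define
$$M_t^\pm(m)=\int_{\mathbb R}\prod_{s=1}^t\phi\big(\pm e^\xi(Y_s-m)\big)\,\frac{\mathrm d\xi}{2(e+|\xi|)\log^2(e+|\xi|)},\qquad\widehat\Theta_t^\delta=\Big\{m:\ M_t^+(m)\vee M_t^-(m)<\frac2\delta\Big\}.$$

**Theorem 6.2** (Log-concave confidence sequence). *Assume that, given the past, each $Y_t$ is log-concave with mean $\mu$; its shape and scale may vary. Then $(\widehat\Theta_t^\delta)_{t\ge1}$ is a **time-uniform confidence sequence** of intervals at level $\delta$ for $\mu$. If the observations are i.i.d. with variance $\sigma^2$, then almost surely*
$$\limsup_{t\to\infty}\ \sup_{m\in\widehat\Theta_t^\delta}\frac{|m-\widehat\mu_t|}{\sigma\sqrt{2\log\log(t)/t}}\le1.$$

*Proof of Theorem 6.2.* By Lemma 6.1, the processes $M_t^\pm(\mu)$ are nonnegative supermartingales starting from $1$. Ville's inequality gives the coverage. Each $M_t^\pm$ is monotone in $m$, so the sets are intervals.

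Fix $\eta\in(0,1/2)$, and let $w=(1+\eta)\sigma\sqrt{2\log\log(t)/t}$ and $m=\widehat\mu_t-w$. Almost surely, $\max_{s\le t}|Y_s|=\mathcal O(\log t)$. Uniformly over $\lambda\in[(1-\eta)w/\sigma^2,w/\sigma^2]$, we thus have
$$\sum_{s\le t}\log\phi(\lambda(Y_s-m))=t\lambda w-\frac{t\lambda^2\sigma^2}2(1+o(1))\ge\big((1-\eta)(1+\eta)^3-o(1)\big)\log\log t.$$
This range of $\lambda=e^\xi$ has mixing mass $(\log t)^{-1-o(1)}$, and $(1-\eta)(1+\eta)^3>1$. Hence $M_t^+(m)\to\infty$. The same argument applies to $M_t^-$, and we conclude by letting $\eta\to0$. ■

By the law of the iterated logarithm, the constant $1$ cannot be improved.

## Conclusion

We have shown that, among log-concave distributions, skewness orders the law of Student's statistic, so that the exponential distribution calibrates the whole family. One limitation remains. The constant $n_0$ comes from a compactness argument, so Theorem 2.3 does not certify a given pair such as $n=20$ and $\delta=0.05$. Cases (ii) and (iii) suggest the following statement, which we have not been able to prove.

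**Conjecture.** *Theorem 2.3 holds with $n_0=2$.*

**Take-home message:**

☞ **Student's interval extends from Gaussian to log-concave samples by changing only its table of quantiles, for all large samples and for all small levels.**
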